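\documentclass[pra,onecolumn,notitlepage,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\tp}{\mathsf{T}}
\newcommand{\Fock}{\mathcal{F}}

\begin{document}

\title{Exact learning curves for linear optical circuits probed with coherent states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well an $M$-mode linear optical circuit can be learned from its action on a given set of coherent states, when any joint measurement of the output light is allowed. Up to an error $O(M^{-1/4})$ that is uniform over all training sets, the best overlap between the learned and true circuits is an explicit function of the spectrum of the training Gram matrix. A matrix version of the canonical phase measurement attains this value, and the probability that any measurement exceeds it by a constant tends to zero. The asymptotically best allocation of a total energy $E$ is a tight frame, whose learning curve is singular at $E=M^{2}$. The two random allocation schemes of Volkoff and Sornborger have the same limiting risk. With $T$ training states they are optimal if and only if $T/M\to\infty$, and at $T=M$ they lose a logarithmic factor. We also obtain the learning curves for linear optical $k$-juntas and for heterodyne detection.
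\end{abstract}
\maketitle

\section{Introduction}

A programmable interferometer must be characterized before it is used, and laser light is the simplest probe for the purpose \cite{rk}. Current photonic processors have hundreds of modes \cite{madsen}, so the probe light is shared among tens of thousands of transfer matrix elements.

Volkoff and Sornborger \cite{vs} formulated this task as supervised learning of an $M$-mode circuit, and compared two ways of dividing a total energy $E$ among $T$ random coherent states. In \textbf{ERM1'} the states are independent and each has energy $E/T$. In \textbf{ERM2} they are the $T$ parts of one random $MT$-mode coherent state. Their generalization bounds favor \textbf{ERM2}. Those bounds concern an exactly evaluated empirical risk, for which $M$ linearly independent training states determine the circuit however dim they are. An experiment has access only to the light that leaves the circuit. We therefore ask: what is the least risk that can be attained from this light, and which training set of energy $E$ makes it smallest?

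We answer both questions for large $M$. Theorem~\ref{thm:main} gives the optimal overlap $M^{-1}\re\tr V^{\dagger}U$ between the estimate $V$ and the target $U$, and with it the optimal full risk, for every training set. Theorem~\ref{thm:alloc} shows that the largest value available with energy $E=\gamma M^{2}$ is
\begin{equation}
F_{*}(\gamma)={4\over\pi}\int_{0}^{1}\sqrt{1-s^{2}}\,\sqrt{(1-s^{2}/\gamma)_{+}}\;ds ,
\label{eqn:star}
\end{equation}
where $y_{+}=\max(y,0)$. At one photon per matrix element, $F_{*}(1)=8/(3\pi)$.

Earlier guarantees for learning optical unitaries with coherent probes are upper bounds on the number of queries, obtained with heterodyne detection \cite{fanizza,zhao}. For finite-dimensional unitaries and unrestricted probes, the query complexity is known up to constant factors \cite{haah,he}, and sharp constants have been computed in small fixed dimension \cite{cds,yoshida}. The closest work to ours is the theory of covariant estimation \cite{holevo,cds,chir}. It shows that the square-root measurement is optimal for a broad class of costs when the probe is a class state, i.e., is maximally entangled in every isotypic sector. For general pure probes the same measurement maximizes the likelihood of the exact parameter \cite{cdps}, which does not control the risk. A coherent training set gives a class state only if it is a tight frame, so the random sets of Ref.~\cite{vs} are not covered. The known optimality of class states as inputs \cite{cds,chir} does not settle the allocation problem either, because the symmetrization behind it turns coherent states into nonclassical ones.

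Our main new ingredient is an operator inequality that bounds all measurements for an arbitrary training set. It is built from resolvents of a matrix of annihilation operators. The free probability limit of such matrices goes back to Shlyakhtenko \cite{shl}, and in the tight frame case the scale $E\asymp M^{2}$ is that of Biane's limit shapes for Schur--Weyl measures \cite{biane}. We do not use these limit theorems. To obtain uniform bounds, we instead adapt to coherent states the method of resolvent identities and Poincar\'e inequalities from random matrix theory \cite{ps}.

We label coherent states by complex amplitudes. The state $\ket{\alpha}$, $\alpha\in\mathbb{C}^{M}$, has energy $\Vert\alpha\Vert^{2}$, and the circuit with transfer matrix $U\in U(M)$ maps it to $\ket{U\alpha}$. The overlap and the full risk of an estimate $V\in U(M)$ are
\begin{equation}
f={1\over M}\re\tr V^{\dagger}U=1-{\Vert U-V\Vert_{2}^{2}\over 2M},\qquad
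C(V)=1-\Ex_{\alpha}\,e^{-\Vert(U-V)\alpha\Vert^{2}} .
\end{equation}
Here the test amplitude $\alpha$ has a unitarily invariant distribution, whose energy has mean $\bar n$ and standard deviation at most $\bar n/\sqrt{M}$. This includes the full risks of \textbf{ERM1'} and \textbf{ERM2}, with $\bar n=E/T$. For a uniform unit vector $u$, the variable $\Vert(U-V)u\Vert^{2}\in[0,4]$ has mean $2(1-f)$ and variance at most $4/(M+1)$. Hence
\begin{equation}
\big\vert C(V)-\big(1-e^{-2\bar n(1-f)}\big)\big\vert\le 6\bar n/\sqrt{M},
\label{eqn:risk}
\end{equation}
and it suffices to control the distribution of $f$.

\section{Canonical measurement}

\begin{definition}
A training set is a list $\alpha^{(1)},\ldots,\alpha^{(T)}\in\mathbb{C}^{M}$ chosen before the experiment, in which a state that is sent several times appears several times. Its energy matrix is $A=\sum_{j}\alpha^{(j)}\alpha^{(j)\dagger}$, with eigenvalues $E_{1},\ldots,E_{M}$ and trace $E$. It is a tight frame if $A\propto I$. A learner is a measurement on $\bigotimes_{j}\ket{U\alpha^{(j)}}$ with outcome $V\in U(M)$.
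\end{definition}

The learner knows the training set and may use ancillas, quantum memory and feedback. In particular, any variational procedure that processes these outputs by SWAP tests is a learner.

The outputs for $U$ and $U'$ have inner product $\exp\tr[A(U^{\dagger}U'-I)]$. The $M^{2}$-mode coherent states $\ket{UX}$ with matrix amplitude $UX$, $X=A^{1/2}$, have the same inner products, so the two families are related by an isometry independent of $U$. Multiplying $U$ and $V$ on the right by a fixed unitary preserves $f$ and the Haar measure. We may therefore assume that the learner holds $\ket{UX}$, where
\begin{equation}
X=\mathrm{diag}(x_{1},\ldots,x_{M}),\qquad x_{j}=\sqrt{E_{j}} .
\end{equation}
We write $\Gamma(U)$ for the unitary $\ket{Z}\mapsto\ket{UZ}$ on the $M^{2}$-mode Fock space $\Fock$.

In the Bargmann representation, a vector of $\Fock$ is the entire function $\psi(z)=e^{\Vert z\Vert_{2}^{2}/2}\braket{\bar z|\psi}$ of an $M\times M$ matrix $z$, with $a_{ij}=\partial/\partial z_{ij}$ and $a_{ij}^{\dagger}=z_{ij}$. For a Young diagram $\lambda$ with at most $M$ rows, let $\Fock_{\lambda}$ be the span of the matrix elements of the corresponding polynomial representation of $GL(M)$, and let $P_{\lambda}$ project onto it. We use the following standard facts \cite{gw,fk}.
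\begin{enumerate}
\item[(a)] $\Fock=\bigoplus_{\lambda}\Fock_{\lambda}$. The summands are irreducible and inequivalent under the action $z\mapsto WzW'$ of $U(M)\times U(M)$, and each is invariant under $z\mapsto z^{\tp}$. Multiplication by $z_{ij}$ maps $\Fock_{\lambda}$ into the sum of those $\Fock_{\mu}$ for which $\mu$ is $\lambda$ with one box added.
\item[(b)] The summands are also orthogonal in $L^{2}(U(M))$. For $\psi\in\Fock_{\lambda}$ one has $\Vert\psi\Vert^{2}=(M)_{\lambda}\int\vert\psi(W)\vert^{2}dW$, where $(M)_{\lambda}=\prod_{(r,s)\in\lambda}(M+s-r)$ and $(r,s)$ is the box in row $r$ and column $s$.
\item[(c)] The Casimir operator $K={1\over2}\sum a_{ij}^{\dagger}a_{kl}^{\dagger}a_{il}a_{kj}+M\sum a_{ij}^{\dagger}a_{ij}$ equals $\sum_{(r,s)\in\lambda}(M+s-r)$ on $\Fock_{\lambda}$.
\end{enumerate}

\begin{definition}
Let $\mathcal{I}:\Fock\to L^{2}(U(M))$ be the isometry $(\mathcal{I}\psi)(V)=\sum_{\lambda}\sqrt{(M)_{\lambda}}\,(P_{\lambda}\psi)(\bar V)$. The canonical measurement returns $V$ with Haar density $\vert(\mathcal{I}\psi)(V)\vert^{2}$. Its first moments are $\hat V_{ij}=\mathcal{I}^{\dagger}V_{ij}\mathcal{I}$.
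\end{definition}

This is the covariant measurement of Refs.~\cite{cds,cdps} written in Fock space, and for $M=1$ it is the canonical phase measurement \cite{holevo}. Since $(\mathcal{I}\Gamma(U)\psi)(V)=(\mathcal{I}\psi)(U^{\dagger}V)$, the distribution of $f$ under this measurement does not depend on $U$, and $\Gamma(U)\hat V\Gamma(U)^{\dagger}=U^{\dagger}\hat V$.

We regard the matrices $a=(a_{ij})$ and $b=a^{\tp}$ as operators on $\Fock\otimes\mathbb{C}^{M}$. The symbols $\tp$ and $\tr$ act on the matrix indices only, $\dagger$ is the full adjoint, and $\Tr$ is the trace on $\Fock$. For $t>0$ define
\begin{equation}
G=(t+bb^{\dagger})^{-1},\quad H=(t+a^{\dagger}a)^{-1},\quad
\tilde G=(t+aa^{\dagger})^{-1},\quad \tilde H=(t+b^{\dagger}b)^{-1},\quad Y=\tilde Ga=aH .
\end{equation}
The four resolvents conserve photon number, so identities between them can be checked in finite dimensions. Up to additive constants, the entries of $a^{\dagger}a$ and $bb^{\dagger}$ generate the right action of $U(M)$ on $z$, and those of $aa^{\dagger}$ and $b^{\dagger}b$ generate the left action $\Gamma$. All of these entries preserve each $\Fock_{\lambda}$. The entries of $G,H$ commute with $\Gamma$ and with the entries of $\tilde G,\tilde H$. The unitary $z\mapsto z^{\tp}$ exchanges $a,G,H$ with $b,\tilde G,\tilde H$ and fixes $\ket{X}$.

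We will integrate over $t$ with the measure $dm=dt/(\pi\sqrt{t})$, for which $\int_{0}^{\infty}(t+y)^{-1}dm=y^{-1/2}$. The next lemma identifies $\hat V$ with the polar factor of $a$. This is a matrix form of the Susskind--Glogower operator \cite{sg}, and is essentially Upmeier's description of Hardy space Toeplitz operators \cite{up}.

\begin{lemma}\label{lem:polar}
Let $\rho=\int\ket{UX}\bra{UX}dU$. Then
\begin{equation}
Y=(Gb)^{\tp},\qquad \hat V=\int_{0}^{\infty}Y\,dm,\qquad
\int U_{ij}\ket{UX}\bra{UX}dU=\rho^{1/2}\hat V_{ij}\rho^{1/2}.
\label{eqn:polar}
\end{equation}
\end{lemma}
\begin{proof}
The commutation relations give $[a,K]=aa^{\dagger}a$ and $[b,K]=bb^{\dagger}b$. Let $\mu$ be $\lambda$ with one box added, and put $y_{\lambda\mu}=(M)_{\mu}/(M)_{\lambda}\ge1$. By (c), this number is also the difference of the eigenvalues of $K$. Thus $aa^{\dagger}P_{\lambda}aP_{\mu}=y_{\lambda\mu}P_{\lambda}aP_{\mu}$, and likewise for $b$. Summing over such pairs,
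\begin{equation}
\tilde Ga=\sum{P_{\lambda}aP_{\mu}\over t+y_{\lambda\mu}},\qquad Gb=\sum{P_{\lambda}bP_{\mu}\over t+y_{\lambda\mu}},
\end{equation}
which proves the first identity. Multiplication by $\bar V_{ij}$ corresponds to multiplication by $z_{ij}$, so the definition of $\mathcal{I}$ gives $(\hat V_{ij})^{\dagger}=\sum y_{\lambda\mu}^{-1/2}P_{\mu}a_{ij}^{\dagger}P_{\lambda}$. This proves the second identity on polynomials. The integral converges strongly, because its truncations are contractions.

For the third identity, define $(D\psi)(z)=e^{-E/2}\sum_{\lambda}(M)_{\lambda}^{-1/2}(P_{\lambda}\psi)(zX)$. The substitution $z\mapsto zX$ is diagonal and nonnegative on monomials and preserves each $\Fock_{\lambda}$, so $D\ge0$. Moreover,
\begin{equation}
(\mathcal{I}D\psi)(U)=e^{-E/2}\psi(\bar UX)=\braket{UX|\psi}.
\end{equation}
Integrating the squared modulus over $U$ gives $D^{2}=\rho$, so $D=\rho^{1/2}$. Integrating it against $U_{ij}$ gives the claim.
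\end{proof}

\section{Coherent state resolvents}

The resolvents $G$ and $H$ differ in the order of creation and annihilation operators. Their entries are nevertheless proportional. This is a case of the quantum Liouville formula \cite{molev}, which we prove directly.

\begin{lemma}\label{lem:zeta}
The operator $\zeta=1-\tr G$ is a scalar on each $\Fock_{\lambda}$, and
\begin{equation}
G^{\tp}=\zeta H,\qquad \tilde G^{\tp}=\zeta\tilde H,\qquad \zeta\tr H=1-\zeta,\qquad {t\over t+M}\le\zeta\le1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $N=a^{\dagger}a$. Then $(bb^{\dagger})_{kj}=N_{jk}+M\delta_{jk}$ and $[N_{jk},N_{ln}]=\delta_{kl}N_{jn}-\delta_{jn}N_{lk}$. It follows that $bb^{\dagger}$ commutes with $N_{jk}\otimes I+I\otimes\ket{j}\bra{k}$. So does $G$, which means that
\begin{equation}
[N_{jk},G_{nl}]=\delta_{kl}G_{nj}-\delta_{jn}G_{kl}.
\end{equation}
Setting $n=l$ and summing shows that $\zeta$ commutes with the right action. It also commutes with the left action, so it is a scalar on $\Fock_{\lambda}$ by (a). Setting $l=k$ and summing gives
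\begin{equation}
\big((t+N)G^{\tp}\big)_{jn}=(t+M)G_{nj}+\sum_{k}G_{nk}N_{jk}-\delta_{jn}\tr G=\delta_{jn}\zeta .
\end{equation}
Hence $G^{\tp}=\zeta H$. The map $z\mapsto z^{\tp}$ fixes $\zeta$ and yields the second identity. The third is the trace of the first, and the bounds follow from $0\le\tr H\le M/t$.
\end{proof}

From now on $\langle O\rangle=\bra{X}O\ket{X}$ and $\Delta O=\Vert(O-\langle O\rangle)\ket{X}\Vert$. Since $1-tH=a^{\dagger}\tilde Ga$ and $a_{ij}\ket{X}=\delta_{ij}x_{j}\ket{X}$, we have
\begin{equation}
1-t\langle H_{jj}\rangle=E_{j}\langle\tilde G_{jj}\rangle=E_{j}\langle G_{jj}\rangle .
\label{eqn:loop}
\end{equation}
Together with Lemma~\ref{lem:zeta}, this would be a closed system of equations if $\zeta$ were a number. We therefore bound the fluctuations.

\begin{lemma}\label{lem:var}
With $\bar\zeta=\langle\zeta\rangle$,
\begin{equation}
\Delta\zeta\le{\sqrt{\bar\zeta(1-\bar\zeta)}\over2t},\qquad x_{j}\,\Delta G_{jj}\le{1\over2t},\qquad \Delta H_{jj}\le{x_{j}\over t^{2}} .
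\end{equation}
\end{lemma}
\begin{proof}
The displaced number operator $\sum(a_{kl}-X_{kl})^{\dagger}(a_{kl}-X_{kl})$ dominates $I-\ket{X}\bra{X}$. Evaluating both on $O\ket{X}$ gives the Poincar\'e inequality
\begin{equation}
(\Delta O)^{2}\le\sum_{k,l}\Vert[a_{kl},O]\ket{X}\Vert^{2}
\end{equation}
for bounded $O$ that conserve photon number. From $[a_{kl},N_{in}]=\delta_{li}a_{kn}$ and $Y=aH=(Gb)^{\tp}$ we obtain
\begin{equation}
[a_{kl},G_{jj}]=-Y_{kj}G_{lj},\qquad [a_{kl},H_{jj}]=-H_{jl}Y_{kj}.
\end{equation}
We also use $Y^{\dagger}Y=N(t+N)^{-2}\le1/(4t)$.

Summing the first commutator over $j$ gives $[a,\zeta]=YG^{\tp}=aH^{2}\zeta$. Hence
\begin{equation}
(\Delta\zeta)^{2}\le\langle\zeta^{2}\tr(NH^{4})\rangle\le{\langle\zeta^{2}\tr H\rangle\over4t^{2}}={\langle\zeta(1-\zeta)\rangle\over4t^{2}}\le{\bar\zeta(1-\bar\zeta)\over4t^{2}} .
\end{equation}
Next, $(\Delta G_{jj})^{2}\le\langle(G^{2})_{jj}\rangle/(4t)\le\langle G_{jj}\rangle/(4t^{2})$, and $E_{j}\langle G_{jj}\rangle\le1$ by (\ref{eqn:loop}). Finally, $Y_{kj}\ket{X}=x_{j}\tilde G_{kj}\ket{X}$ and $H_{jl}=\zeta^{-1}G_{lj}$, so
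\begin{equation}
(\Delta H_{jj})^{2}\le E_{j}\langle\zeta^{-2}(G^{2})_{jj}(\tilde G^{2})_{jj}\rangle\le E_{j}/t^{4}.
\end{equation}
In the last step the three factors commute, and $(G^{2})_{jj}\le G_{jj}/t=\zeta H_{jj}/t\le\zeta/t^{2}$, with the same bound for $\tilde G$.
\end{proof}

Let $g(\omega)=\sum_{k}(\omega+E_{k})^{-1}$, and let $\omega(t)$ be the unique positive solution of
\begin{equation}
t/\omega+g(\omega)=1 .
\label{eqn:omega}
\end{equation}
Put $p_{j}=1/(\omega(t)+E_{j})$. The quantity that governs the learning problem is
\begin{equation}
F(A)={1\over M}\sum_{j}\int_{0}^{\infty}x_{j}p_{j}\,dm
={2\over\pi M}\sum_{j}\int_{0}^{\infty}{\sqrt{\omega E_{j}}\over(\omega+E_{j})^{2}}\sqrt{\Big(1-\sum_{k}{1\over\omega+E_{k}}\Big)_{+}}\;d\omega .
\label{eqn:F}
\end{equation}
To pass between the two forms, write $p_{j}=\int_{\omega(t)}^{\infty}(\omega+E_{j})^{-2}d\omega$ and note that $\omega>\omega(t)$ exactly when $t<\omega(1-g(\omega))$.

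\begin{lemma}\label{lem:det}
Let $\epsilon=M^{-1/4}$, $t_{0}=\sqrt{M}$, $\kappa=\Delta\zeta/\bar\zeta$ and $q_{j}=\bar\zeta/(t+E_{j}\bar\zeta)$. Then
\begin{equation}
\vert\langle G_{jj}\rangle-q_{j}\vert\le\kappa q_{j},\qquad \kappa x_{j}q_{j}\le{1\over4t^{3/2}},
\label{eqn:mean}
\end{equation}
and the number $\bar F=M^{-1}\sum_{j}\int_{t_{0}}^{\infty}x_{j}q_{j}\,dm$ satisfies
\begin{equation}
F(A)-6\epsilon/\pi\le\bar F\le F(A)+4\epsilon/\pi .
\label{eqn:Fbar}
\end{equation}
In addition, $F(A+I)\le F(A)+\epsilon^{2}$.
\end{lemma}
\begin{proof}
Since $G_{jj}=\zeta H_{jj}$,
\begin{equation}
{tG_{jj}+\bar\zeta(1-tH_{jj})\over t+E_{j}\bar\zeta}=q_{j}\big[1+(\zeta/\bar\zeta-1)\,tH_{jj}\big].
\label{eqn:cancel}
\end{equation}
By (\ref{eqn:loop}), the left side has expectation $\langle G_{jj}\rangle$. As $0\le tH_{jj}\le1$, the first bound in (\ref{eqn:mean}) follows. The second is the product of $\kappa\le1/(2t\sqrt{\bar\zeta})$ and $x_{j}q_{j}\le\sqrt{\bar\zeta}/(2\sqrt{t})$.

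For $t\ge t_{0}$, Lemmas~\ref{lem:zeta} and \ref{lem:var} give $\kappa\le\sqrt{M}/(2t^{3/2})\le1/2$. Since $\sum_{j}\langle G_{jj}\rangle=1-\bar\zeta$, we get $\sum_{j}q_{j}\le2$ and $\vert\bar\zeta+\sum_{j}q_{j}-1\vert\le2\kappa$. In other words, $\bar\omega=t/\bar\zeta$ solves (\ref{eqn:omega}) with error at most $2\kappa$, and $q_{j}=1/(\bar\omega+E_{j})$. Every term on the left of (\ref{eqn:omega}) decreases with $\omega$, so $\sum_{j}\vert q_{j}-p_{j}\vert\le2\kappa$. Using $E_{j}\vert q_{j}-p_{j}\vert\le1$,
\begin{equation}
{1\over M}\sum_{j}x_{j}\vert q_{j}-p_{j}\vert\le{1\over M}\sum_{j}\vert q_{j}-p_{j}\vert^{1/2}\le\sqrt{2\kappa\over M}\le\epsilon\,t^{-3/4}.
\end{equation}
The $dm$ integral of this over $t\ge t_{0}$ is at most $4\epsilon/\pi$. In the same way $M^{-1}\sum_{j}x_{j}p_{j}\le M^{-1/2}$, so the range $t\le t_{0}$ contributes between $0$ and $2\epsilon/\pi$ to $F(A)$. This proves (\ref{eqn:Fbar}).

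If $\omega'$ solves (\ref{eqn:omega}) for $A+I$, then $t/(\omega'+1)+g(\omega'+1)<1$. Thus $\omega'+1>\omega(t)$, and every $p_{j}$ decreases when $A$ is replaced by $A+I$. Every $x_{j}$ increases by at most $1$. Equation (\ref{eqn:omega}) gives $\omega(t)\le t+M$, and hence $\sum_{j}p_{j}=1-t/\omega(t)\le M/(t+M)$. Therefore $F(A+I)-F(A)\le\int(t+M)^{-1}dm=\epsilon^{2}$.
\end{proof}

\section{Risk bounds}

To bound all learners at once, we bound $\re\tr\hat V$ by operators that commute with the circuit, since the expectations of such operators are fixed by the training set. Completing a square with $a$, or with $b$, leaves terms that do not commute with the circuit. Identity (\ref{eqn:cancel}) shows that these terms nearly cancel in a suitable mixture of the two squares.

The full risk (\ref{eqn:risk}) is concave in $f$, so a bound on $\Ex f$ alone would not exclude a learner that gains from occasional very good estimates. We therefore bound the whole upper tail of $f$.

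\begin{theorem}\label{thm:main}
(Optimal learning from a given training set) For every $M$ and every training set with energy matrix $A$, the following hold.
\begin{enumerate}
\item[(i)] If $U$ is Haar random, every learner satisfies $\Ex\,(f-F(A))_{+}\le4M^{-1/4}$.
\item[(ii)] For every $U$, the canonical measurement satisfies $\Ex\,\vert f-F(A)\vert\le10M^{-1/4}$.
\end{enumerate}
Consequently the least expected full risk, whether averaged or maximized over $U$, is within $26\,\bar nM^{-1/4}$ of
\begin{equation}
1-\exp\big[-2\bar n\,(1-F(A))\big].
\end{equation}
\end{theorem}
\begin{proof}
We begin with the canonical measurement, for which we may take $U=I$. We have $\langle Y_{jj}\rangle=x_{j}\langle G_{jj}\rangle\ge0$. Discarding the range $t<t_{0}$, Lemmas~\ref{lem:polar} and \ref{lem:det} give
\begin{equation}
\Ex f={1\over M}\sum_{j}\int_{0}^{\infty}x_{j}\langle G_{jj}\rangle\,dm\ge\bar F-{\epsilon\over4\pi}\ge F(A)-2\epsilon .
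\label{eqn:ach}
\end{equation}

Next we construct the operator inequality. For $x>0$, the operators $(a-x)^{\dagger}\tilde G(a-x)$ and $(b-x)^{\dagger}G(b-x)$ are positive. Their $(j,j)$ entries give
\begin{align}
2\re Y_{jj}&\le x^{-1}(1-tH_{jj})+x\tilde G_{jj},\label{eqn:sq1}\\
2\re Y_{jj}&\le x^{-1}(1-t\tilde H_{jj})+xG_{jj},\label{eqn:sq2}
\end{align}
where $\re$ denotes the Hermitian part and (\ref{eqn:sq2}) uses $(Gb)_{jj}=Y_{jj}$. Summing (\ref{eqn:sq2}) over $j$ with $x=\sqrt{M}$ and using $\tr G\le1$, we get for all $t$
\begin{equation}
\re\tr Y\le\sqrt{M}.
\label{eqn:small}
\end{equation}

Assume for now that all $E_{j}>0$, and let $t\ge t_{0}$. Set $x=x_{j}$, and add (\ref{eqn:sq1}) and (\ref{eqn:sq2}) with weights $1-\theta_{j}$ and $\theta_{j}$, where $\theta_{j}=E_{j}\bar\zeta/(t+E_{j}\bar\zeta)$. The terms with a tilde add up to
\begin{equation}
x_{j}\,{t\tilde G_{jj}+\bar\zeta(1-t\tilde H_{jj})\over t+E_{j}\bar\zeta}\le x_{j}q_{j}\big(1+\vert\zeta/\bar\zeta-1\vert\big),
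\end{equation}
because (\ref{eqn:cancel}) also holds for $\tilde G,\tilde H$, and $\zeta$ commutes with $\tilde H_{jj}$. Therefore
\begin{equation}
\re Y_{jj}\le x_{j}q_{j}+Z_{j},\qquad
2Z_{j}=x_{j}q_{j}\vert\zeta/\bar\zeta-1\vert+\Big[\theta_{j}x_{j}G_{jj}+(1-\theta_{j}){1-tH_{jj}\over x_{j}}\Big]-x_{j}q_{j},
\label{eqn:cert}
\end{equation}
and $Z_{j}$ commutes with $\Gamma$. In the state $\ket{X}$, the bracket has mean $x_{j}\langle G_{jj}\rangle$ by (\ref{eqn:loop}), and standard deviation at most $1/t$ by Lemma~\ref{lem:var}. With (\ref{eqn:mean}) and $t\ge1$, this gives
\begin{equation}
\Vert Z_{j}\ket{X}\Vert\le{1\over2}\Big({1\over4t^{3/2}}+{1\over t}+{1\over4t^{3/2}}\Big)\le{3\over4t}.
\label{eqn:Z}
\end{equation}

Now consider any measurement that returns an estimate $V$ together with a flag $\chi\in\{0,1\}$. Let $\Pi(dV)$ be the part of its POVM with $\chi=1$, put $\Pi_{1}=\int\Pi(dV)\le I$, and define the positive trace class operator
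\begin{equation}
\sigma=\int\Gamma(V)^{\dagger}\rho^{1/2}\,\Pi(dV)\,\rho^{1/2}\Gamma(V).
\end{equation}
For Haar random $U$, the third identity of Lemma~\ref{lem:polar} and the covariance of $\hat V$ give
\begin{equation}
\Ex\chi=\Tr\sigma,\qquad \Ex[\chi f]={1\over M}\Tr[\sigma\re\tr\hat V].
\end{equation}
Since $Z_{j}$ commutes with $\Gamma$,
\begin{equation}
\Tr[\sigma Z_{j}]=\Tr[\rho^{1/2}\Pi_{1}\rho^{1/2}Z_{j}]\le\Tr[\rho\vert Z_{j}\vert]=\langle\vert Z_{j}\vert\rangle\le\Vert Z_{j}\ket{X}\Vert .
\end{equation}
Insert $\hat V=\int Y\,dm$, and use (\ref{eqn:small}) for $t<t_{0}$ and (\ref{eqn:cert}), (\ref{eqn:Z}) for $t\ge t_{0}$. The result is $\Ex[\chi f]\le2\epsilon/\pi+\bar F\,\Ex\chi+3\epsilon/(2\pi)$. By (\ref{eqn:Fbar}),
\begin{equation}
\Ex[\chi\,(f-F(A))]\le{15\epsilon\over2\pi}\le{5\epsilon\over2}\qquad\text{whenever }A>0 .
\label{eqn:flag}
\end{equation}

To prove (i), take any $A\ge0$ and any learner. Append the $M$ standard basis vectors to the training set, so that the energy matrix becomes $A+I>0$. The extra outputs form the coherent state with matrix amplitude $U$, on modes $a_{ij}'$. Run the learner on the original outputs to obtain $V$, and then measure the quadrature $M^{-1}\re\sum\bar V_{ij}a_{ij}'$. Given $U$ and $V$, the result $f'$ has mean $f$ and variance $1/(4M)$. Set $\chi=1$ if $f'>F(A)$ and $\chi=0$ otherwise. For every outcome,
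\begin{equation}
(f-F(A))_{+}\le\chi\,(f-F(A))+\vert f'-f\vert .
\end{equation}
Apply (\ref{eqn:flag}) to $A+I$ and use the last statement of Lemma~\ref{lem:det}. The expectation of the right side is then at most $5\epsilon/2+\epsilon^{2}+\epsilon^{2}/2\le4\epsilon$.

Statement (ii) follows from (i), (\ref{eqn:ach}) and $\vert y\vert=2y_{+}-y$, since the distribution of $f$ does not depend on $U$. The statement about the risk follows from (\ref{eqn:risk}), because $1-e^{-2\bar n(1-f)}$ is decreasing and $2\bar n$-Lipschitz for $f\le1$.
\end{proof}

\section{Energy allocation}

After $t$ and $\omega$ are rescaled by $M$, the quantity $F(A)$ depends only on the empirical distribution $\nu$ of the numbers $E_{j}/M$, whose mean is $\gamma=E/M^{2}$. Explicitly, $F(A)=F[\nu]$, where for any probability measure $\nu$ on $[0,\infty)$
\begin{equation}
F[\nu]={2\over\pi}\int_{0}^{\infty}d\omega\,\sqrt{(1-g_{\nu}(\omega))_{+}}\int{\sqrt{\omega v}\over(\omega+v)^{2}}\,\nu(dv),\qquad g_{\nu}(\omega)=\int{\nu(dv)\over\omega+v}.
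\label{eqn:Fnu}
\end{equation}

\begin{theorem}\label{thm:alloc}
(Optimal allocation) If $\nu$ has mean $\gamma\in(0,\infty)$, then $F[\nu]\le F_{*}(\gamma)$, with equality if and only if $\nu$ is a point mass. In particular $F(A)\le F_{*}(E/M^{2})$, with equality exactly for tight frames. The function $F_{*}$ is concave.
\end{theorem}
\begin{proof}
Let $\Phi(y)=(2/\pi)\int_{0}^{y}\sqrt{(1-s)_{+}/s}\,ds$. This function is concave, increases strictly on $[0,1]$, and equals $1$ for $y\ge1$. We have
\begin{equation}
{2\over\pi}{\sqrt{\omega v}\over(\omega+v)^{2}}=-{\partial\over\partial\omega}\Phi\Big({v\over\omega+v}\Big),\qquad
\sqrt{(1-g)_{+}}=\int_{0}^{1}{\mathbf{1}[g<u]\,du\over2\sqrt{1-u}} .
\end{equation}
Let $\omega_{u}=\inf\{\omega>0:g_{\nu}(\omega)<u\}$. Exchanging the integrals in (\ref{eqn:Fnu}) gives
\begin{equation}
F[\nu]=\int_{0}^{1}{du\over2\sqrt{1-u}}\int\Phi\Big({v\over\omega_{u}+v}\Big)\nu(dv).
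\end{equation}
The functions $v$ and $1/(\omega_{u}+v)$ are oppositely ordered, so Chebyshev's correlation inequality gives
\begin{equation}
\int{v\,\nu(dv)\over\omega_{u}+v}\le\gamma\,g_{\nu}(\omega_{u})\le\gamma u .
\label{eqn:cheb}
\end{equation}
By Jensen's inequality and an integration by parts,
\begin{equation}
F[\nu]\le\int_{0}^{1}{\Phi(\gamma u)\,du\over2\sqrt{1-u}}=\int_{0}^{1}\sqrt{(1-y/\gamma)_{+}}\;d\Phi(y)=F_{*}(\gamma),
\end{equation}
where the last step is the substitution $y=s^{2}$. The first of these integrals is concave in $\gamma$. For a point mass, $v/(\omega_{u}+v)=\min(1,\gamma u)$, and equality holds. For any other $\nu$, the first inequality in (\ref{eqn:cheb}) is strict for all small $u$, and so is the final inequality.
\end{proof}

Formula (\ref{eqn:star}) has the duality $F_{*}(\gamma)=\sqrt{\gamma}\,F_{*}(1/\gamma)$. Thus $F_{*}=1-1/(8\gamma)+O(\gamma^{-2})$ at high energy, and $F_{*}\sim\sqrt{\gamma}$ at low energy. Differentiating (\ref{eqn:star}) twice shows that $F_{*}''$ diverges logarithmically as $\gamma\downarrow1$, so the two regimes are separated by a singularity at $E=M^{2}$.

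We can now compare the random allocations of Ref.~\cite{vs}. Let $\nu_{\gamma,\beta}$ be the Marchenko--Pastur law with mean $\gamma$ and variance $\gamma^{2}/\beta$, which is the point mass at $\gamma$ when $\beta=\infty$.

\begin{corollary}\label{cor:random}
Let $M\to\infty$ with $E/M^{2}\to\gamma\in(0,\infty)$ and $T/M\to\beta\in(0,\infty]$. For both \textbf{ERM1'} and \textbf{ERM2}, $F(A)\to F[\nu_{\gamma,\beta}]$ in probability. The limit equals $F_{*}(\gamma)$ if and only if $\beta=\infty$. As $\gamma\to\infty$,
\begin{equation}
1-F[\nu_{\gamma,\beta}]=\begin{cases}1-\beta+o(1),&\beta<1,\\[2pt] \dfrac{2\ln\gamma}{\pi^{2}\gamma}+O(1/\gamma),&\beta=1,\\[6pt] \Theta(1/\gamma),&\beta>1.\end{cases}
\label{eqn:three}
\end{equation}
\end{corollary}
\begin{proof}
Let $B_{0}$ be an $M\times T$ matrix of independent centered complex Gaussians of variance $E/(MT)$. The matrix $B$ of training amplitudes is obtained by normalizing each column of $B_{0}$ in \textbf{ERM1'}, and the whole matrix in \textbf{ERM2}. In both cases $\Ex\Vert B-B_{0}\Vert_{2}^{2}\le E/M$. By the Hoffman--Wielandt inequality, the singular values of $B/\sqrt{M}$ and $B_{0}/\sqrt{M}$ differ in mean square by at most $E/M^{3}\to0$. The Marchenko--Pastur theorem \cite{ps} now gives $\nu\to\nu_{\gamma,\beta}$ weakly in probability. For $\beta=\infty$ one uses instead $\Ex\Vert(M/E)B_{0}B_{0}^{\dagger}-I\Vert_{2}^{2}/M=M/T$.

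The functional $F[\nu]$ is continuous under weak convergence with bounded mean. Indeed, in the rescaled first form of (\ref{eqn:F}), both $\omega(t)$ and the integrand converge for each $t$, and the integrand is at most $\min(1,\sqrt{\gamma}/t)$. This proves the convergence, and Theorem~\ref{thm:alloc} gives the equality case.

Since $\nu_{\gamma,\beta}$ is a dilation of $\nu_{1,\beta}$, the value $F[\nu_{\gamma,\beta}]$ is given by (\ref{eqn:Fnu}) for $\nu_{1,\beta}$ with $g_{\nu}$ divided by $\gamma$. The weight multiplying the square root has total mass $\nu_{1,\beta}((0,\infty))=\min(1,\beta)$, which proves the first case of (\ref{eqn:three}). If $\beta>1$, the support avoids $0$ and $g_{\nu}$ is bounded. Together with Theorem~\ref{thm:alloc}, this proves the third case.

If $\beta=1$, then $r=\sqrt{v}$ has density $\sqrt{4-r^{2}}/\pi$ on $[0,2]$. For $\omega=4/\sinh^{2}\varphi$, elementary integration gives
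\begin{equation}
g_{\nu_{1,1}}(\omega)=\sinh^{2}{\varphi\over2},\qquad\int{\sqrt{v}\,\nu_{1,1}(dv)\over\omega+v}={2\over\pi}(\varphi\coth\varphi-1).
\end{equation}
Differentiating the second formula and substituting in (\ref{eqn:Fnu}), we find
\begin{equation}
F[\nu_{\gamma,1}]={8\over\pi^{2}}\int_{0}^{\infty}{\sinh\varphi\cosh\varphi-\varphi\over\sinh^{3}\varphi}\sqrt{\Big(1-{\sinh^{2}(\varphi/2)\over\gamma}\Big)_{+}}\;d\varphi .
\end{equation}
The weight is a probability density, equal to $16e^{-\varphi}/\pi^{2}+O(\varphi e^{-3\varphi})$ for large $\varphi$. For $\varphi\le\ln\gamma$, the square root is $1-e^{\varphi}/(8\gamma)+O(1/\gamma+e^{2\varphi}/\gamma^{2})$. The remaining range has weight $O(1/\gamma)$. The second case follows.
\end{proof}

For example, if $\bar n=E/T$ is held fixed, then $\beta=\infty$, and the least full risk tends to $1-\exp[-2\bar n(1-F_{*}(\gamma))]$ in both schemes. The difference between the generalization bounds of Ref.~\cite{vs} thus has no counterpart in the attainable risk in this limit. The threshold $T=M$ observed there does have one, given by (\ref{eqn:three}). The logarithm at the threshold is the cost of choosing the states at random, since $M$ orthogonal states of equal energy attain $F_{*}$.

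The same curve describes the linear optical $k$-juntas of Ref.~\cite{vs}, which act trivially outside an unknown set $J$ of $k$ modes.

\begin{corollary}\label{cor:junta}
Let $J$ be a uniformly random $k$-subset of the modes, and let $U=U_{J}\oplus I$ with $U_{J}$ Haar random. Let $k\to\infty$ with $M\ge k$ and $E/(Mk)\to\gamma\in(0,\infty)$. Then the infimum of $\Ex\Vert U-V\Vert_{2}^{2}/(2k)$, over all training sets of energy $E$ and all learners, tends to $1-F_{*}(\gamma)$.
\end{corollary}
\begin{proof}
For the lower bound, reveal $J$. This leaves a $k$-mode problem with energy matrix $A_{JJ}$, whose trace has mean $Ek/M$. Keeping only the columns in $J$ gives $\Vert U-V\Vert_{2}^{2}\ge2k-2\re\tr V_{JJ}^{\dagger}U_{J}$. The contraction $V_{JJ}$ is an average of two unitaries, and returning one of them at random defines a $k$-mode learner. Theorems~\ref{thm:main} and \ref{thm:alloc}, with the concavity of $F_{*}$, bound its expected overlap by $F_{*}(E/(Mk))+4k^{-1/4}$.

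For the upper bound, train with the standard basis vectors multiplied by $\sqrt{E/M}$. Split off a fraction $\delta=k^{-1/2}$ of each output, subtract by a displacement the amplitude it would have for $U=I$, and count photons. An output $j\notin J$ never gives a count. An output $j\in J$ gives a Poisson count of mean $\delta(E/M)(2-2\re U_{jj})$. Since $\vert U_{jj}\vert>1/2$ with probability $(3/4)^{k-1}$, the set $\hat J\subset J$ of outputs with counts equals $J$ except with probability at most $k[e^{-\delta E/M}+(3/4)^{k-1}]\to0$. The rest of the light is an undisturbed coherent state. Apply the canonical measurement on $\hat J$ and extend the estimate by the identity. The loss is always at most $2$, and Theorem~\ref{thm:main}(ii) completes the proof.
\end{proof}

Finally, a standard random matrix calculation shows what is lost by heterodyne detection. It removes one square root from (\ref{eqn:star}).

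\begin{proposition}\label{prop:het}
For a tight frame with $E=\gamma M^{2}>0$ and Haar random $U$, the largest expected overlap obtainable by heterodyning every output mode tends to
\begin{equation}
F_{\mathrm{het}}(\gamma)={4\over\pi}\int_{0}^{1}\sqrt{1-s^{2}}\,(1-s^{2}/\gamma)_{+}\,ds .
\end{equation}
\end{proposition}
\begin{proof}
A sufficient statistic is $Q=xU+\Xi$, where $x=\sqrt{\gamma}$ and $\Xi$ has independent centered complex Gaussian entries of variance $1/M$. The posterior density of $U$ is proportional to $\exp(2Mx\re\tr Q^{\dagger}U)$, the weight of the Br\'ezin--Gross model \cite{bg}. Let $Q=W\Lambda W'$ be a singular value decomposition. By symmetry, the posterior mean is $W\Lambda'W'$ with $\Lambda'$ real and diagonal. The logarithm of the normalizing constant is even and convex in each $\Lambda_{jj}$, so $\Lambda'\ge0$. The best estimate is therefore $WW'$. This matrix is the gradient of the trace norm at $Q$, so its expected overlap is the derivative of the convex function $x\mapsto\Ex\Vert xU+\Xi\Vert_{1}/M$.

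The theorem of Dozier and Silverstein \cite{ds} states in this case that, for $r>0$, almost surely $M^{-1}\tr(r^{2}+QQ^{\dagger})^{-1}\to w/r-1$, where $w>r$ solves $r=w[1-1/(x^{2}+w^{2})]$. The convex functions above therefore converge to $(2/\pi)\int_{0}^{\infty}[1-r(w-r)]\,dr$. Since $\partial_{x}w$ has constant sign, we may differentiate under the integral. Changing the variable from $r$ to $w$, the derivative is
\begin{equation}
-{2\over\pi}\int_{0}^{\infty}r\,\partial_{x}w\,dr={4\over\pi}\int_{0}^{\infty}{xw^{2}\over(x^{2}+w^{2})^{2}}\Big(1-{1\over x^{2}+w^{2}}\Big)_{+}dw .
\end{equation}
The substitution $s=x/\sqrt{x^{2}+w^{2}}$ turns this into $F_{\mathrm{het}}(\gamma)$. Derivatives of convex functions converge wherever the limit is differentiable, which proves the claim.
\end{proof}

\section{Discussion}

For many modes, the spectrum of the energy matrix determines the value of a coherent training set through (\ref{eqn:F}), and the canonical measurement extracts this value for every spectrum. Uniform loss of known transmissivity only rescales $A$, so it is covered as well. The formula therefore gives a benchmark for variational algorithms, provided that every repetition of a training state is counted in $E$.

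Heterodyne detection of a tight frame comes close to the benchmark. Proposition~\ref{prop:het} gives $F_{\mathrm{het}}\sim8\sqrt{\gamma}/(3\pi)$ for small $\gamma$, and $F_{\mathrm{het}}=1-1/(4\gamma)$ for $\gamma\ge1$. To reach a given overlap, it needs $(3\pi/8)^{2}\approx1.39$ times the optimal energy in the low energy limit, and twice the optimal energy in the high energy limit. The factor of two has a familiar interpretation. Near the identity, $U_{jk}\approx-\bar U_{kj}$, so the output modes form phase-conjugate pairs, for which Cerf and Iblisdir found the same gain from a joint measurement \cite{ci}. We do not give an optical implementation of the canonical measurement.

Several questions remain open. The error in Theorem~\ref{thm:main} is additive, so the expansions for large and small $\gamma$ apply after the limit $M\to\infty$, and we do not expect the rate $M^{-1/4}$ to be sharp. We have not decided whether the canonical measurement maximizes $\Ex f$ exactly at finite $M$ for every $A$. Our learners may also measure adaptively, but may not choose new training states in response to earlier outcomes. We do not know whether such choices can improve on $F_{*}$ for a Haar random circuit.

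\end{document}
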